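\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Controllers with one or two states for stabilizable and detectable\\ finite-dimensional and parabolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks how many states an output feedback controller needs in order to stabilize a high-dimensional linear system. The plant is governed by an analytic semigroup, has bounded input and output operators of finite rank, and is stabilizable and detectable at a prescribed decay rate. Finite-dimensional plants are included. We prove that a time-invariant, globally Lipschitz, nonlinear controller with two states makes the whole closed loop globally exponentially stable at that rate, whatever the number of unstable modes. One state is enough if the transfer function does not vanish at the origin and the relative degree is finite. In finite dimension, the first of these two conditions suffices. Static controllers cannot do this in general, and no uniform bound on the order exists for controllers that are differentiable at the origin. The closed loop tolerates small model errors and disturbances. These are existence results, with no estimate of the Lipschitz constants. They are applied to an ODE-reaction-diffusion interconnection.
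\end{abstract}

\section{Introduction}

The order of a controller is the usual measure of its complexity. For plants described by partial differential equations, or by many ordinary ones, one would like this order to stay small as the plant becomes larger and more unstable.\\

For parabolic systems, the classical approach is to observe and control finitely many modes~\cite{Curtain82,Sakawa83}. It now comes with constructive conditions~\cite{Katz20,Lhachemi22} and with order reduction procedures~\cite{Natarajan26}. Bajodek, Lhachemi and Valmorbida~\cite{BLV} formulated it for Riesz spectral systems and ODE-PDE interconnections, allowing errors in the spectral data. Their controller has a sufficiently large order $n\geq n_0$, where $n_0$ counts the modes that decay too slowly. In finite dimension, the standard bounds for linear compensators and functional observers involve the controllability or observability index~\cite{Brasch70,Luenberger71}. Deciding whether a linear controller of order zero exists is NP-hard~\cite{Ahmadi26}.\\

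The order can be lowered if the controller is given another resource, such as a clock~\cite{Kabamba87,Artstein05}, a clock and delay lines~\cite{Zhang26}, or hybrid logic~\cite{Artstein96}. Adaptive controllers use an internal gain that does not return to zero~\cite{Martensson85}. Natarajan and Weiss~\cite{Natarajan19} observed on an example that discontinuous feedback can beat an order bound valid for smooth regulators. In discrete time and with the full state measured, a switching law with two states solves robust stabilization problems of any dimension~\cite{Shakouri26}. Here the controller is an autonomous Lipschitz differential equation driven by the output. As in~\cite{BLV}, its state must decay exponentially together with that of the plant, from every initial condition. It can therefore contain neither a free-running clock nor an ever-growing gain. We know of no earlier plant-independent bound on the order in this setting, even for finite-dimensional plants.\\

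This work gives such a bound. Suppose that\vspace{-0.2cm}
\begin{itemize}
\item the state operator generates an analytic semigroup,\vspace{-0.2cm}
\item the input and output operators are bounded and of finite rank,\vspace{-0.2cm}
\item the plant is stabilizable and detectable at the desired decay rate.\vspace{-0.2cm}
\end{itemize}
Then two states suffice (Corollary~\ref{cor1}). If moreover the transfer function does not vanish at the origin and the relative degree is finite, then one state suffices (Theorem~\ref{thm1}), and this is the smallest bound valid for that class. For the ODE-reaction-diffusion example of~\cite{BLV}, one state achieves any decay rate $\delta$, whereas linear controllers need at least $\sqrt{1+\delta}/\pi-2$ states. The ODE-transport example of~\cite{BLV} is not covered, since its semigroup is not analytic.

The single state is made to follow a stabilizing state feedback. The input is a logarithmic staircase function of this state, as in quantized control~\cite{Elia01}. While the input is constant, the output is analytic and its own motion can serve as a clock. A scalar equation can then decide whether to move up or down. This step adapts the Stone--Weierstrass argument used by Fliess and Sussmann for bilinear approximation~\cite{Fliess76,Sussmann76}. The main difficulty is that the feedback may hold the output almost still, so that this clock stops. We exclude this by forcing the input to contain steep steps, which are incompatible with a constant output.\\

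Section~2 states the assumptions and the properties of the plant that are needed. Section~3 builds the controller and proves stability. Section~4 deals with uncertainties. Section~5 compares the result with lower bounds for differentiable controllers on two examples.\\

\textbf{Notation:} The norm of the real Hilbert space $\mathcal{H}$ and operator norms are written $\lVert\cdot\rVert$, and the Euclidean norm $|\cdot|$. We set $p_\pm=\max(\pm p,0)$. The oscillation $\sup y-\inf y$ over the time interval under consideration is $\osc y$, and $\mathbf{1}_\cS$ is the indicator function of $\cS$. Solutions are mild solutions.

\section{Preliminaries and assumptions}

\subsection{System data}

Fix $\delta>0$ and consider the plant
\begin{equation}\label{eq:plant}
\dot x=\cA x+\cB u,\qquad y=\cC x,
\end{equation}
where $\cB:\R^{n_u}\to\mathcal H$ and $\cC:\mathcal H\to\R^{n_y}$ are bounded. Its impulse response is $h(t)=\cC e^{t\cA}\cB$ and its transfer function is $G(s)=\cC(sI-\cA)^{-1}\cB$.

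\begin{assum}\label{as1}
The operator $\cA$ generates an analytic semigroup on $\mathcal H$.
\end{assum}

\begin{assum}\label{as2}
There are bounded operators $\cK$ and $\cL$ such that the semigroups generated by $\cA+\cB\cK$ and $\cA+\cL\cC$ have growth bounds smaller than $-\delta$.
\end{assum}

By~\cite[Theorems~5.2.6 and~5.2.7]{Curtain95}, Assumption~\ref{as2} is equivalent to the following three properties. The spectrum of $\cA$ in $\mathrm{Re}(s)\geq-\delta$ is isolated from the rest and has a spectral projection $\Pi$ of finite rank $n_0$. The semigroup restricted to $\ker\Pi$ has growth bound smaller than $-\delta$. The part $(A_0,B_0,C_0)$ of the plant on the range of $\Pi$ is controllable and observable.

The last assumption is needed only to go from two states to one.

\begin{assum}\label{as3}
\emph{(i)} Either $0$ is a pole of $G$, or $G(0)$ is not the zero matrix.
\emph{(ii)} For some $m\geq1$, we have $h\in W^{m,1}(0,1)$, $h^{(j)}(0)=0$ for $j<m-1$, and $h^{(m-1)}(0)\neq0$.
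\end{assum}

In finite dimension, Assumption~\ref{as1} always holds and (i) implies (ii).

A \emph{controller of order $n$} is a system
\begin{equation}\label{eq:cont}
\dot\xi=f(\xi,y),\qquad u=g(\xi,y),\qquad \xi\in\R^n,
\end{equation}
where $f$ and $g$ are globally Lipschitz and vanish at the origin. The closed loop then has unique global solutions. It is \emph{exponentially stable with decay rate $\delta$} if there is $\kappa\geq1$ such that all its solutions satisfy
\begin{equation}\label{eq:stab}
\lVert x(t)\rVert+|\xi(t)|\leq\kappa e^{-\delta t}\big(\lVert x(0)\rVert+|\xi(0)|\big),\qquad\forall t\geq0.
\end{equation}

\subsection{Controllability and observability}

We first reduce the problem to scalar signals. For matrices this reduction is classical~\cite{Brasch70}.

\begin{lem}\label{lem:siso}
Under Assumptions~\ref{as1} and~\ref{as2}, there are a matrix $F$ and vectors $v_1,v_2$ such that the substitution $u=Fy+v_1\tilde u$, $\tilde y=v_2^\top y$ gives a single-input single-output plant satisfying Assumptions~\ref{as1} and~\ref{as2}. If Assumption~\ref{as3} holds, the new plant can be chosen to satisfy it too and to have the eigenvalue $0$.
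\end{lem}

\begin{proof}
Any static feedback $F$ preserves Assumptions~\ref{as1} and~\ref{as2}. It preserves Assumption~\ref{as3} because the new data satisfy $G=G_F(I+FG_F)^{-1}$ and $h_F=h+h*Fh_F$.

Take $\delta'>\delta$ such that Assumption~\ref{as2} holds for $\delta'$ and $\cA$ has no spectrum in $-\delta'\leq\mathrm{Re}(s)<-\delta$. For $F$ in a small open ball, $\cA+\cB F\cC$ has $n_0$ eigenvalues to the right of $-\delta'$, counted with multiplicity. Choose $F$ in this ball so that the number of distinct ones is maximal.

Suppose that one of them, $s_0$, has two independent eigenvectors. By controllability and observability, $s_0$ is a pole of some entry $(G_F)_{jk}$. Add a small $\gamma\neq0$ to the entry $F_{kj}$. This perturbation has rank one, so $s_0$ remains an eigenvalue. The equation $\gamma(G_F)_{jk}(s)=1$ gives a further eigenvalue near $s_0$, and there is still an eigenvalue near each of the others. This contradicts maximality.

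All these eigenvalues are thus geometrically simple. Generic $v_1,v_2$ then preserve the Hautus conditions and Assumption~\ref{as3}. Finally, under Assumption~\ref{as3}, if $0$ is not an eigenvalue of the scalar plant, the additional feedback $\tilde y/\tilde G(0)$ makes it one.
\end{proof}

In the rest of this subsection, and in Section~3 up to Theorem~\ref{thm1}, the plant has scalar input and output, satisfies Assumptions~\ref{as1}--\ref{as3}, and has the eigenvalue $0$. We fix $\cK=K_0\Pi$, where the eigenvalues of $A_0+B_0K_0$ have real parts smaller than $-\delta$. Then $\cA+\cB\cK$ has growth bound smaller than $-\delta$. The kernel of $A_0$ is a line, on which neither $\cC$ nor $\cK$ vanishes. After multiplying the output by a nonzero constant, we have
\begin{equation}\label{eq:norm}
\cK=\cC\quad\text{on }\ker A_0 .
\end{equation}

\begin{lem}\label{lem:uc}
Consider a solution of~\eqref{eq:plant} with bounded measurable input, whose output is constant on an open interval. Then $u$ agrees almost everywhere on this interval with a continuous function. If $u$ is also constant there, then $u=0$ and $\cK x=y$ there.
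\end{lem}

\begin{proof}
Write $y=y_{\rm f}+h*u$, where the free response $y_{\rm f}$ is analytic. Differentiating $m$ times gives $0=y_{\rm f}^{(m)}+h^{(m-1)}(0)u+h^{(m)}*u$ almost everywhere. The first and last terms are continuous, which proves the first claim.

If $u$ is constant, keep it constant for all later times. By analyticity, $y$ stays constant, so $\dot x$ is a free solution with zero output. Hence $\cC\Pi\dot x=-\cC(I-\Pi)\dot x$. The left side is an exponential polynomial with exponents in $\mathrm{Re}(s)\geq-\delta$, and the right side decays at a rate larger than $\delta$. Both therefore vanish, and observability gives $\Pi\dot x=A_0\Pi x+B_0u=0$. Since $A_0$ is singular and $(A_0,B_0)$ is controllable, $B_0$ is not in the range of $A_0$. Thus $u=0$ and $\Pi x\in\ker A_0$. Letting $t\to\infty$ gives $y=\cC\Pi x$, which equals $\cK x$ by~\eqref{eq:norm}.
\end{proof}

A \emph{unit trajectory} is a solution of~\eqref{eq:plant} on $[-2,0]$ with $\lVert x\rVert,|u|,|y|\leq1$. For almost every $t\in[-1,0]$, it satisfies
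\[
\dot y(t)=\cC\cA e^{(t+2)\cA}x(-2)+h(0)u(t)+\int_{-2}^t\dot h(t-s)u(s)\,\mathrm ds .
\]
Since also $\Pi x$ solves a finite-dimensional equation, there is $L\geq1$ such that $y$ and $\cK x$ are $L$-Lipschitz on $[-1,0]$ for all unit trajectories. Any sequence of unit trajectories has a subsequence along which $x_i(-2)$ converges weakly and $u_i$ converges weakly-$*$. The limit is a unit trajectory. By equicontinuity,
\begin{equation}\label{eq:conv}
y_i\to y,\qquad \cK x_i\to\cK x,\qquad \dot y_i-h(0)u_i\to\dot y-h(0)u\qquad\text{uniformly on }[-1,0].
\end{equation}

\begin{lem}\label{lem:quant}
For all $\tau,\sigma>0$ there is $\eta=\eta(\tau,\sigma)\in(0,\tau)$ such that every unit trajectory has the following properties on subintervals of $[-1,0]$. They remain true if $\eta$ is decreased.
\begin{itemize}
\item[(a)] If $|u|\leq\eta$ on an interval $I$ of length at least $\tau$, then either $|\cK x-y|\leq\sigma$ on $I$, or $I$ contains an interval of length $\eta$ on which $\dot y\geq\eta$, or one on which $\dot y\leq-\eta$.
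\item[(b)] If $|u|\geq\sigma$ on an interval of length $\tau$, then $\osc u>\eta$ or $\osc y>\eta$ on it.
\item[(c)] If $u\leq c$ on $[t-\tau,t]$ and $u\geq c+\sigma$ on $[t+\eta,t+\tau]$ for some $c$, then $\osc y>\eta$ on $[t-\tau,t+\tau]$.
\end{itemize}
\end{lem}

\begin{proof}
Take counterexamples with $\eta\to0$ and pass to a limit, the intervals converging as well. In (a), the limit has $u=0$ on $I$ and $\cK x\neq y$ somewhere on $I$. By Lemma~\ref{lem:uc}, $\dot y$ is bounded away from zero on a subinterval, where $\dot y_i\to\dot y$ uniformly by~\eqref{eq:conv}. This is a contradiction. In (b), the limit has a constant output and a constant nonzero input. In (c), it has a constant output and an input with no continuous representative. Both contradict Lemma~\ref{lem:uc}.
\end{proof}

\subsection{Motivating example}

The following interconnection is studied in~\cite{BLV}:
\begin{equation}\label{eq:rd}
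\left\{
\begin{aligned}
\dot x&=Ax+B\,\partial_\theta z(t,1)+B_uu,& y&=C_yx,\\
\partial_tz&=\nu\partial_{\theta\theta}z+\lambda z,& z(t,0)&=Cx(t),\quad z(t,1)=0 .
\end{aligned}\right.
\end{equation}
Here $\theta\in(0,1)$, $\nu>0$, and the state $(x,z)$ belongs to $\mathcal H=\R^{n_x}\times L_2(0,1)$.

\begin{lem}\label{lem:rd}
System~\eqref{eq:rd} satisfies Assumption~\ref{as1}, and Assumption~\ref{as2} reduces to the Hautus conditions at the eigenvalues in $\mathrm{Re}(s)\geq-\delta$. Assumption~\ref{as3}(ii) holds if $C_y(sI-A)^{-1}B_u\not\equiv0$.
\end{lem}

\begin{proof}
Set $\tilde z=z-(1-\theta)^2Cx$. The state operator becomes the sum of $\mathrm{diag}(0,\nu\partial_{\theta\theta})$ with Dirichlet conditions, a bounded operator, and a fixed vector times $\partial_\theta\tilde z(1)$. The last two terms have relative bound zero. The semigroup is therefore analytic~\cite[Theorem~III.2.10]{Engel00} and the resolvent is compact, which gives the first two claims.

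Next, $G(s)=C_y(sI-A+\frac{\mu}{\sinh\mu}BC)^{-1}B_u$ with $\mu^2=(s-\lambda)/\nu$. In a right half-plane, $\mu/\sinh\mu$ decays faster than any power of $|s|$. Hence $h(t)-C_ye^{tA}B_u$ is smooth on $[0,\infty)$ and vanishes to infinite order at $0$.
\end{proof}

\section{Synthesis of the controller}

The aim is to make a scalar state $\xi$ follow $\cK x$. We picture $y$ as the horizontal coordinate and $\xi$ as the vertical one. The map $g$ is a staircase close to $\xi$. A drift $Rp$ carries $\xi$ across the regions where $g$ varies. On a set $\cS$ where $g$ is locally constant, a finer structure moves $\xi$ towards $\cK x$ at a speed of at least $M|\dot y|$.

\subsection{Controller data}

The parameters $b\in(0,1)$, $q\in(1,2^{1/4}]$ and $w,R,M>0$ are fixed later. We use the coordinates
\[
\alpha=\log_q|\xi|,\qquad \beta=\log_q(b|y|),
\]
with $\beta=-\infty$ when $y=0$. The numbers $\pm q^j$, $j\in\Z$, are called \emph{levels}. A closed interval between two consecutive levels is a \emph{layer}.

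\paragraph{Away from the axis $\xi=0$.}
Let $Q$ be the odd continuous function that equals $q^j$ for $\xi>0$ and $|\alpha-j|\leq\frac13$, and is affine between these intervals. For $k\in\Z$, set
\[
d_{4k}(y)=\tfrac12+\cos\frac{y}{wq^{4k}},\qquad d_{4k+1}=1-d_{4k},\qquad d_{4k+2}=-d_{4k+1},\qquad d_{4k+3}=-d_{4k}.
\]
The \emph{direction} $d$ of the layer $[q^j,q^{j+1}]$ is $d_j$, and that of $[-q^{j+1},-q^j]$ is $-d_j$. On each of these two layers, define
\[
P(\xi,y)=|\xi|\,\psi(\alpha-j)\,d(y),\qquad \psi(t)=\big(\min(t-\tfrac15,\tfrac45-t)\big)_+ .
\]
Two properties of the directions will be used. Each of them reaches $\frac12$ in every period. Among any five consecutive layers, there are two adjacent ones whose directions add up to $1$.

\paragraph{Near the axis $\xi=0$.}
The drift must not vanish where $g=0$ and $y\ne0$, since this would create an equilibrium. A special pattern allows $\xi$ to change sign against the drift. In coordinates $(Z,Y)$, let
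\begin{align*}
E_-&=\big([-1,\tfrac25]\times\{|Y|\leq1\}\big)\cup\big([\tfrac3{10},\tfrac25]\times\{|Y|\leq3\}\big),\\
E_+&=\big([-\tfrac25,-\tfrac3{10}]\times\{2\leq|Y|\leq5\}\big)\cup\big([-\tfrac25,1]\times\{4\leq|Y|\leq5\}\big).
\end{align*}
The two sets $E_\pm\cup\{\pm Z\geq\frac12\}$ are at positive distance from each other. Fix a Lipschitz function $\Gamma:\R^2\to[-1,1]$ equal to $\pm1$ on a neighborhood of $E_\pm\cup\{\pm Z\geq\frac12\}$. For $k\in\Z$ and $y<0$, put $Z=\xi/q^k$, $Y=20(\beta-k)$ and
\begin{equation}\label{eq:pattern}
(g_k,p_k)=
\begin{cases}
\big(Q(\xi),\,P(\xi,y)\big)&\text{if }|\xi|\geq q^k,\\
\big(q^k\,\Gamma(Z,Y),\;|\xi|-q^k\big)&\text{if }|\xi|\leq q^k.
\end{cases}
\end{equation}
For $y<0$, let $(g,p)=(g_k,p_k)$ when $|\beta-k|\leq\frac13$. When $k+\frac13\leq\beta\leq k+\frac23$, interpolate between $(g_k,p_k)$ and $(g_{k+1},p_{k+1})$ with weights affine in $\beta$. Set $(g,p)=(Q,P)$ for $y=0$, and $(g,p)(\xi,y)=-(g,p)(-\xi,-y)$ for $y>0$.

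The maps $g$ and $p$ are locally Lipschitz away from the origin, and they commute with the dilations by $\pm q^{4j}$, $j\in\Z$. They are therefore globally Lipschitz. On the square $|\xi|,|y|\leq1$ we have $|g|,|p|\leq1$.

\paragraph{The set $\cS$.}
Let $\cS$ be the union of the \emph{bands} $\{|\alpha-j|\leq\frac14,\ \beta\leq j+\frac3{10}\}$ for $j\in\Z$, of the sets $\{y<0,\ (Z,Y)\in E_-\cup E_+\}$ for $k\in\Z$, and of the reflections of the latter through the origin. Then $\cS$ is the disjoint union of compact sets $\cS_c$ indexed by the levels $c$, with $g=c$ on a neighborhood of $\cS_c$.

\subsection{Reading the state from the output}

The next lemma shows that a scalar equation can find the sign of $\cK x-u$ while the output crosses a short interval. Given $c,y_*\in\R$ and an integer $i\geq8$, let $\cY_\pm$ be the set of outputs of the solutions of~\eqref{eq:plant} on $[-1/i,\infty)$ such that
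\begin{equation}\label{eq:family}
u\equiv c,\quad \lVert x(-1/i)\rVert\leq i,\quad y(0)=y_*,\quad |\dot y(0)|\geq1/i,\quad \pm(\cK x(0)-c)\geq1/i .
\end{equation}

\begin{lem}\label{lem:read}
There are an arbitrarily short closed interval $J$ centered at $y_*$ and a Lipschitz function $\phi:\R^2\to\R$, vanishing outside $[-1,1]\times J$, with the following property. Each $y\in\cY_\pm$ maps an interval $[t_1,t_2]\subset[-1/i,1/i]$ containing $0$ monotonically onto $J$, and the solutions of $\dot\zeta=\phi(\zeta,y(t))$ satisfy
\begin{equation}\label{eq:read}
\pm\zeta(t_1)\geq-1+1/i\quad\Longrightarrow\quad\pm\zeta(t_2)\geq1-2/i .
\end{equation}
\end{lem}

\begin{proof}
These outputs extend holomorphically to a fixed disc around $t=0$, with a uniform bound. The conditions~\eqref{eq:family} define a weakly compact set of initial states. By Montel's theorem, $\cY_+$ and $\cY_-$ are compact for uniform convergence on a smaller disc. They are disjoint, by Lemma~\ref{lem:uc} applied to the difference of two solutions. If $J$ is short, all these outputs have local inverses on $J$. The functions $\theta_y=|(y^{-1})'|$ have a common positive lower bound on $J$, and their derivatives of each order are uniformly bounded.

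Consider first the outputs with $\dot y(0)>0$. By analyticity, the continuous functionals $y\mapsto\theta_y^{(j)}(y_*)$, $j\geq0$, separate them. The exponentials of finite linear combinations of these functionals span an algebra that contains the constants. By the Stone--Weierstrass theorem, there are such combinations $\Lambda_1,\dots,\Lambda_K$ and numbers $c_k$ for which
\[
\Sigma(y)=\sum_{k=1}^Kc_ke^{\Lambda_k(y)}
\]
satisfies $\pm\Sigma\geq1$ on the increasing outputs of $\cY_\pm$.

Any such combination is uniformly approximated by $\int_J\varphi\,\theta_y$, where $\varphi$ is the corresponding combination of derivatives of a mollifier, supported in any interval close enough to $y_*$. We can thus choose smooth functions $\nu_1,\mu_1,\dots,\nu_K,\mu_K$, supported in disjoint intervals placed in this order to the right of $y_*$ in the interior of $J$, such that
\[
\int_J\nu_k\theta_y\approx c_k\theta_y(y_*),\qquad \int_J\mu_k\theta_y\approx\Lambda_k(y)-\Lambda_{k+1}(y),\qquad \Lambda_{K+1}=0,
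\]
uniformly and as accurately as we wish. When $y$ crosses these intervals, the equation
\begin{equation}\label{eq:horner}
\dot\zeta=\sum_{k=1}^K\big(\mu_k(y)\zeta+\gamma\nu_k(y)\big)
\end{equation}
sends $\zeta=0$ to
\[
\gamma\sum_{k=1}^K\Big(\int_J\nu_k\theta_y\Big)\exp\Big(\sum_{j\geq k}\int_J\mu_j\theta_y\Big).
\]
Fix the accuracy so that this sum differs from $\theta_y(y_*)\Sigma(y)$ by less than $\frac12\theta_y(y_*)$. Take $\gamma>0$ small, and then $\gamma'>0$ small. All solutions of~\eqref{eq:horner} starting in $[-\gamma',\gamma']$ then stay in $[-\frac14,\frac14]$ and end with $\pm\zeta\geq\gamma'$. Cut this field off so that it vanishes for $|\zeta|\geq\frac12$. Make the mirror construction to the left of $y_*$ for the decreasing outputs, with a common $\gamma'$.

Let $\omega_0\geq0$ be a bump supported in the gap around $y_*$ between these two constructions. Let $\omega_1\geq0$ consist of two bumps in $J$, one beyond each construction. Define $\phi$ by adding to the two fields above the terms
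\[
-\Theta\,\omega_0(y)\,\zeta\,(1-|\zeta|)_+\;+\;\Theta\,\omega_1(y)\,\zeta\,(1-1/i-|\zeta|)_+ ,
\]
with $\Theta$ large. In either direction of crossing, a solution starting in $|\zeta|\leq1-1/i$ remains there until $y$ meets $\omega_0$. It is then brought into $[-\gamma',\gamma']$, receives the correct sign, and is pushed to $\pm\zeta\geq1-2/i$ by the last bump. The other initial values in~\eqref{eq:read} follow because scalar equations preserve order.
\end{proof}

We now cover $\cS$ with small copies of these fields. Choose $\rho>0$ such that, for $c\in\{1,q,q^2,q^3\}$, we have $g=c$ on the open $4\rho$-neighborhood $\cN_c$ of $\cS_c$. Let $\Omega_c$ be a Lipschitz function with values in $[0,1]$, equal to $1$ within distance $2\rho$ of $\cS_c$ and to $0$ beyond distance $3\rho$. Let $\chi:\R\to[0,1]$ be Lipschitz and $10$-periodic, equal to $1$ on $[-1,4]$ and to $0$ on $[5,8]$.

For an integer $i\geq\max(8,1/\rho)$, set $\ell=1/i$ and $a=20M\ell$. The \emph{boxes} are those rectangles
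\[
[(2j-1)a,(2j+1)a]\times[10k\ell,(10k+1)\ell],\qquad [2ja,(2j+2)a]\times[(10k+2)\ell,(10k+3)\ell],
\]
with $j,k\in\Z$, that are contained in the $\rho$-neighborhood of $\cS_c$. They form pairs of columns, shifted vertically by half a box. To a box with center $(\xi_*,y_*)$, attach the function $\phi_*$ given by Lemma~\ref{lem:read} for $c,y_*,i$, with $J$ of length at most $\ell$. On $\cN_c$, define
\begin{equation}\label{eq:f}
f_i(\xi,y)=R\,p(\xi,y)\big(1-\Omega_c(\xi,y)\chi(y/\ell)\big)+\sum_{\text{boxes}}a\,\phi_*\Big(\frac{\xi-\xi_*}{a},y\Big).
\end{equation}
Transport the sets $\cN_c$, the boxes and $f_i$ to all levels $c$ by requiring that $f_i$ commute with the dilations by $\pm q^{4j}$. The sets $\cN_c$ are disjoint, since $g$ takes distinct values on them, and they are locally finite away from the origin. Outside them, set $f_i=Rp$. Each $f_i$ is globally Lipschitz, so $(f_i,g)$ is a controller of order one.

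\begin{lem}\label{lem:limit}
For each large $i$, consider a closed-loop solution on $[-2,0]$ with the controller $(f_i,g)$, such that $\lVert x_i\rVert,|\xi_i|,|y_i|\leq1$. Along a subsequence,~\eqref{eq:conv} holds and $\xi_i$ converges uniformly on $[-1,0]$ to a Lipschitz function $\xi$, with $u=g(\xi,y)$. At almost every time in $[-1,0]$ at which $\cK x>u$,
\begin{equation}\label{eq:drift}
\dot\xi\;\geq\;\tfrac R4\,p_+(\xi,y)-R\,p_-(\xi,y)+M\,|\dot y|\,\mathbf 1_\cS(\xi,y).
\end{equation}
\end{lem}

\begin{proof}
\emph{Compactness.} If $(\xi_i,y_i)$ lies in no box at time $t$, then $|\dot\xi_i(t)|\leq R$. Suppose that it lies in a box dilated by $\pm\varsigma$. Then $\varsigma\leq1$, because $|u_i|\leq1$. During the next $\varsigma\ell/(2L)$ time units, $y_i$ moves by at most half a column width. For such outputs, $f_i$ vanishes on the two horizontal lines that bound the box. So $\xi_i$ moves by at most $2\varsigma a=80ML\cdot\varsigma\ell/(2L)$.

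Let $C_1=\max(2R,80ML)$ and $-1\leq t_1<t_2\leq0$. Applying these two observations at the last time $t\leq t_2$ with $|\xi_i(t)-\xi_i(t_1)|\leq C_1(t-t_1)$ gives
\[
|\xi_i(t_2)-\xi_i(t_1)|\leq C_1(t_2-t_1)+2a .
\]
Since $a\to0$, a subsequence converges uniformly to a Lipschitz function $\xi$, and $u_i\to g(\xi,y)$ uniformly.

\emph{The inequality.} Almost everywhere on $\{t:(\xi,y)=0\}$, both sides of~\eqref{eq:drift} vanish. Near a nonzero point outside all the $\cN_c$, we have $f_i=Rp$ for every $i$, and hence $\dot\xi=Rp$.

It remains to treat a time $t_0\in(-1,0)$ at which $(\xi,y)\in\cN_c$ and $\cK x>c$. After a dilation, we may assume that $c\in\{1,q,q^2,q^3\}$. This multiplies the bounds by a constant. If the dilation is negative, it also reverses the vertical direction, and $\cY_-$ replaces $\cY_+$ below. Near $t_0$, we have $u_i=u=c\neq0$ for large $i$. Thus $y$ is analytic there, and it is not constant by Lemma~\ref{lem:uc}. Discarding countably many times, we may assume that $\dot y(t_0)\neq0$.

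On a small neighborhood of $t_0$, $\dot y_i\to\dot y$ uniformly and $\dot y$ is bounded away from zero. For large $i$, every passage of $y_i$ through the middle of a column then satisfies~\eqref{eq:family} with the sign $+$, after a time shift. We integrate~\eqref{eq:f} over any interval $[t_1,t_2]$ in this neighborhood.

The functions $1-\chi(y_i/\ell)$ converge weakly-$*$ to the mean of $1-\chi$, which exceeds $\frac14$. In the limit, the first term of~\eqref{eq:f} thus contributes at least $\int(\frac R4p_+-Rp_-)\,\mathrm dt$.

While $y_i$ crosses a column, the solution either stays in one box or meets none. By~\eqref{eq:read}, a box lowers $\xi_i$ by at most $2a/i$. There are $O(i)$ columns, and at most two incomplete crossings, each of which contributes $O(a)$. Since $a=O(1/i)$, the contribution of the sum in~\eqref{eq:f} has a nonnegative lower limit.

Suppose finally that $(\xi,y)(t_0)\in\cS_c$. After shrinking the neighborhood, all the rectangles met are boxes, and $f_i=0$ between the two columns of a pair. Let $\zeta\in[-1,1]$ be the coordinate in the box met in the first column, so that the second column has boxes centered at $\zeta=\pm1$. If $\zeta\geq-1+1/i$ on entry, then $\zeta\geq1-2/i$ after the first column and $\zeta\geq2-2/i$ after the second. Otherwise, $\zeta\geq-1$ after the first column and $\zeta\geq-2/i$ after the second. Each pair therefore raises $\xi_i$ by at least $(1-3/i)a\geq10M\ell$. As pairs are spaced $10\ell$ apart, the sum contributes at least $M|y(t_2)-y(t_1)|$ in the limit. This proves~\eqref{eq:drift}.
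\end{proof}

\subsection{Stability analysis}

The driving term in~\eqref{eq:drift} vanishes when the output stops moving. The next lemma shows that $\xi$ reaches $\cK x$ nevertheless.

\begin{lem}\label{lem:track}
For every $\varepsilon\in(0,1)$, the parameters $b,q,w,R,M$ can be chosen so that $|g(\xi,y)-\xi|\leq\varepsilon/8$ for $|\xi|,|y|\leq1$, and every limit obtained in Lemma~\ref{lem:limit} satisfies $\cK x(0)-\xi(0)<\varepsilon$.
\end{lem}

\begin{proof}
With the function $\eta$ of Lemma~\ref{lem:quant}, set
\[
\tau=\frac{\varepsilon}{128L},\quad \eta_1=\min\Big(\eta\big(\tau,\tfrac\varepsilon8\big),\tfrac{\varepsilon}{16}\Big),\quad b=\frac{\eta_1}2,\quad r_0=\frac{b\eta_1^2}{8},\quad \eta_2=\eta(\tau,r_0).
\]
Choose $q>1$ with $q^8-1\leq\min(\eta_2,\eta_1^2/4)$, and a level $r\in[b,\eta_1]$. Let $N$ be the number of layers that meet $\{r_0\leq|\xi|\leq1\}$, and set
\[
\eta_3=\eta\big(\tau,r_0(q-1)\big),\qquad W=\min\Big(\eta_2,\ \eta_3,\ \tfrac12r_0(q^{1/20}-1)\Big),\qquad w=\frac{W}{2\pi N}.
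\]
Finally, $R$ is taken large in terms of these constants, and then $M$ large in terms of these constants and $R$.

Let $|y|\leq1$. If $r\leq|\xi|\leq1$, then $g=Q(\xi)$ and $|g-\xi|\leq q-1$. If $|\xi|\leq r$, then $|g|\leq r$. In both cases $|g-\xi|\leq\varepsilon/8$. Assume now that a limit satisfies $\cK x(0)-\xi(0)\geq\varepsilon$.

\medskip
\emph{Step 1: the error persists.} Call the levels $\pm q^j$ \emph{outer} at a given time if $q^j\geq r_0$ and $\beta\leq j+\frac3{10}$. In that case $(g,p)=(Q,P)$ for $|\xi|\geq q^j$. In particular, the Lipschitz function $p$ vanishes at an outer level. By~\eqref{eq:drift} and Gr\"onwall's lemma, once $\xi$ is at or above a level, it remains so as long as this level is outer and $\cK x>u$.

The levels of modulus at least $r$ are always outer, and their gaps in $[-1,1]$ are at most $\varepsilon/8$. Suppose that $\cK x-\xi\geq\varepsilon/2$ on $[t,0]$, with $t\geq-16\tau$. Then $\cK x>u$ there, so $\xi(t)\leq\xi(0)+\varepsilon/8$. Also $\cK x(t)\geq\cK x(0)-\varepsilon/8$, whence $\cK x(t)-\xi(t)\geq3\varepsilon/4$. By continuation,
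\begin{equation}\label{eq:persist}
\cK x-\xi\geq\varepsilon/2\quad\text{on }[-16\tau,0].
\end{equation}
Thus~\eqref{eq:drift} holds on this interval. All time intervals below are contained in it.

\medskip
\emph{Step 2: if $|\xi|\geq q^k$ on an interval during which $q^k$ is outer, then $\osc y\leq W$ on it.} Consider first an interval on which $\xi$ stays in one layer bounded by outer levels, with direction $d$. The period of $d$ lies between $\pi wr_0$ and $2\pi w$. Suppose that $d(y(t_1))\geq\frac12$ at some time $t_1$ of this interval. As long as $|y-y(t_1)|\leq wr_0/8$, we have $d(y)\geq\frac14$. Then $p\geq0$, and $p\geq r_0/80$ between the two bands of the layer. Hence
\begin{equation}\label{eq:layer}
\dot\xi\geq M|\dot y|\ \text{ in the bands},\qquad \dot\xi\geq\frac{Rr_0}{320}\geq\frac{Rr_0}{320L}|\dot y|\ \text{ between them}.
\end{equation}
For large $R$ and $M$, the output cannot move by $wr_0/8$ from $y(t_1)$, forwards or backwards in time, since $\xi$ would leave the layer. So~\eqref{eq:layer} holds on the whole interval.

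If there is no such time $t_1$, the range of $y$ contains no full period of $d$. In both cases $\osc y\leq2\pi w$. By Step~1, the layers are visited in increasing order, and there are at most $N$ of them. This proves the claim.

\medskip
\emph{Step 3: an interval as in Step~2 has length less than $3\tau$.} Suppose that it has length $3\tau$. On it, $u=Q(\xi)$ has constant sign, $|u|\geq r_0$ and $\osc y\leq\eta_2$. On its middle third, Lemma~\ref{lem:quant}(b) gives $\osc u>\eta_2\geq q^8-1$. Since $|u|\leq1$, the ratio of the extreme values of $|u|$ there exceeds $q^8$. Hence $\xi$ crosses at least five consecutive layers upwards during the middle third. Two adjacent ones have directions adding up to $1$.

At the first time $\xi$ reaches their common level, one of these two directions is at least $\frac12$. By Step~2, \eqref{eq:layer} holds during the entire passage through the corresponding layer. Thus $\xi$ is nondecreasing during this passage, and it goes from the lower band to the upper band in a time at most $320/(Rr_0)$. For large $R$, this is at most $\eta_3$.

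Let $t$ be the time at which $\xi$ leaves the lower band, and let $c$ be the lower level of this layer. By Step~1, $u\leq c$ on $[t-\tau,t]$ and $u\geq c+r_0(q-1)$ on $[t+\eta_3,t+\tau]$. Lemma~\ref{lem:quant}(c) gives $\osc y>\eta_3\geq W$, which contradicts Step~2.

\medskip
\emph{Step 4: motion of the output when $\xi$ may be small.} Let $q^k\geq r_0$ and $Y=20(\beta-k)$. Say that $y$ \emph{crosses cell $k$} if $Y$ goes from one end of $[-6,6]$ to the other without leaving it. We claim that this cannot happen with $y>0$, nor with $y<0$ if $y$ is monotone and $|\dot y|\geq\eta_1$. During a crossing, the levels $\pm q^k$ are outer, and a unit change of $Y$ changes $y$ by more than $W$.

Let $y>0$. For $|\xi|\leq q^k$ we have $p=q^k-|\xi|\geq0$, and $p\geq r_0(1-q^{-1/4})$ outside the bands. As in Step~2, for large $R$ and $M$, we get $\osc y\leq W$ while $|\xi|\leq q^k$. The regions $\xi<-q^k$, $-q^k\leq\xi<q^k$ and $\xi\geq q^k$ are visited in this order. So $\osc y\leq3W$ in total, which is too little for a crossing.

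Let $y<0$ be monotone with $|\dot y|\geq\eta_1$, and write $Z=\xi/q^k$. By Steps~1 and~2, $Z\geq-1$ by the time $|Y|$ first equals $1$. In $\cS$ we have $\dot\xi\geq M\eta_1-R$, and a unit change of $Y$ takes a time at least $W/L$. For large $M$, the following events therefore occur in succession:
\begin{itemize}
\item while $|Y|\leq1$, the first part of $E_-$ brings $Z$ to $\frac25$ or above;
\item the second part of $E_-$ keeps $Z\geq\frac25$ until $|Y|=3$;
\item the first part of $E_+$ keeps $Z\geq-\frac3{10}$ until $|Y|=5$;
\item while $4\leq|Y|\leq5$, the second part of $E_+$ brings $Z$ to $1$ or above.
\end{itemize}
Then $\xi\geq q^k$ while $|Y|$ goes from $5$ to $6$, which contradicts Step~2.

\medskip
\emph{Step 5: an interval $I$ on which $|\xi|\leq r$ has length less than $9\tau$.} We may assume that its length is at least $\tau$. Since $|u|\leq r\leq\eta_1$ on $I$, Lemma~\ref{lem:quant}(a) applies. Suppose that $y$ is monotone with $|\dot y|\geq\eta_1$ during a time $\eta_1$. It then sweeps an interval of length $\eta_1^2/4$ on which $\eta_1^2/4\leq|y|\leq1$. There $q^\beta\geq r_0$ and $\beta$ varies by at least $8$. So $y$ crosses a cell, which Step~4 excludes.

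Consequently $|\cK x-y|\leq\varepsilon/8$ on $I$, and~\eqref{eq:persist} gives $y\geq\varepsilon/4$ on $I$. By Step~4 again, the range of $\beta$ on $I$ lies in $(k-\frac3{10},k+\frac{13}{10})$ for some integer $k$, with $r_0\leq q^k\leq1$. Thus $\osc y\leq q^2-1\leq\eta_2$, the levels $\pm q^{k+1}$ are outer, and only the patterns of indices $k$ and $k+1$ in~\eqref{eq:pattern} are involved. In particular, $p\geq q^k-|\xi|$ for $|\xi|\leq q^k$. The four values $\pm\frac34q^k$ and $\pm q^{k+1}$ can thus be crossed only upwards, and they split $I$ into at most five intervals.
\begin{itemize}
\item The two intervals with $|\xi|\geq q^{k+1}$ are each shorter than $3\tau$, by Step~3.
\item On each of the two intervals with $\frac34q^k\leq|\xi|\leq q^{k+1}$, the input has constant sign and $q^k\leq|u|\leq q^{k+1}$. Hence $\osc u\leq\eta_2$, and the interval is shorter than $\tau$ by Lemma~\ref{lem:quant}(b).
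\item On the interval with $|\xi|\leq\frac34q^k$, we have $\dot\xi\geq Rq^k/16$. Its length is at most $24/R$, which is less than $\tau$ for large $R$.
\end{itemize}

\emph{Conclusion.} By Step~1, $[-16\tau,0]$ splits into three successive intervals, possibly empty, on which $\xi<-r$, $-r\leq\xi<r$ and $\xi\geq r$. By Steps~3 and~5, their total length is less than $15\tau$. This is the required contradiction.
\end{proof}

We return to plants with any numbers of inputs and outputs.

\begin{thm}\label{thm1}
Let $\delta>0$. Under Assumptions~\ref{as1}, \ref{as2} and~\ref{as3}, there is a controller~\eqref{eq:cont} of order one such that the closed-loop system~\eqref{eq:plant}-\eqref{eq:cont} is exponentially stable with decay rate $\delta$.
\end{thm}

\begin{proof}
The substitutions of Lemma~\ref{lem:siso} and~\eqref{eq:norm} are static and linear, so it suffices to treat the normalized scalar plant. Let $\varepsilon\in(0,1)$, take the parameters of Lemma~\ref{lem:track}, and put $V=\max(\lVert x\rVert,|\xi|,|y|)$.

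There is an index $i$ such that, with the controller $(f_i,g)$, every solution with $V\leq1$ on $[-2,0]$ satisfies $|\cK x(0)-\xi(0)|<\varepsilon$. Otherwise, since the closed loop is odd, each $i$ would give such a solution with $\cK x_i(0)-\xi_i(0)\geq\varepsilon$. Lemmas~\ref{lem:limit} and~\ref{lem:track} exclude this.

Fix this index. The closed loop is invariant under time shifts and under dilations by powers of $q^4\leq2$. Using also $|g-\xi|\leq\varepsilon/8$ on the unit square, we see that every solution satisfies
\begin{equation}\label{eq:emulation}
|\xi(t)-\cK x(t)|+|u(t)-\cK x(t)|\leq6\varepsilon\max_{t-2\leq s\leq t}V(s),\qquad\forall t\geq2 .
\end{equation}

Set $\bar V(t)=\max_{0\leq s\leq t}e^{\delta s}V(s)$. The right side of~\eqref{eq:emulation} is at most $6\varepsilon e^{2\delta}e^{-\delta t}\bar V(t)$. Write $\dot x=(\cA+\cB\cK)x+\cB(u-\cK x)$, and recall that $\cA+\cB\cK$ has growth bound smaller than $-\delta$. Variation of constants from time $2$, together with~\eqref{eq:emulation} for $\xi$, gives
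\[
\bar V(t)\leq C_2\bar V(2)+C_2\varepsilon\bar V(t),\qquad\forall t\geq2,
\]
where $C_2\geq1$ depends only on the plant, $\cK$ and $\delta$. The choice $\varepsilon=1/(2C_2)$ yields $\bar V(t)\leq2C_2\bar V(2)$. Since the controller is globally Lipschitz, Gr\"onwall's lemma bounds $\bar V(2)$ by a constant times $V(0)$. This proves~\eqref{eq:stab}.
\end{proof}

One additional linear state removes Assumption~\ref{as3}.

\begin{cor}\label{cor1}
Let $\delta>0$. Under Assumptions~\ref{as1} and~\ref{as2}, there is a controller~\eqref{eq:cont} of order two such that the closed-loop system is exponentially stable with decay rate $\delta$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:siso}, we may assume that $u$ and $y$ are scalar. Take $\gamma>\delta$ and $k\neq0$, with $k\neq-G(0)$ if $0$ is not a pole. Extend the plant by
\[
\dot u=-\gamma u+\tilde u,\qquad \tilde y=y+ku .
\]
The extended plant satisfies Assumption~\ref{as1}. Choose a gain $\cK=K_0\Pi$ for which $\cA+\cB\cK$ has growth bound smaller than $-\delta$. The bounded feedback $\tilde u=\gamma\cK x+K_0(A_0\Pi x+B_0u)$ gives $\frac{\mathrm d}{\mathrm dt}(u-\cK x)=-\gamma(u-\cK x)$. The output injection $(\cL,0)$ gives a triangular operator with diagonal blocks $\cA+\cL\cC$ and $-\gamma$. Hence Assumption~\ref{as2} holds.

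The new transfer function $(k+G(s))/(s+\gamma)$ does not vanish at $0$. The new impulse response is of class $C^1$ and equals $k$ at $0$. Theorem~\ref{thm1} thus applies, and the resulting controller has the state $(\xi,u)$.
\end{proof}

\begin{rem}
If $G(0)=0$, any $\xi\neq0$ with $f(\xi,0)=0$ produces a nonzero closed-loop equilibrium. A first-order controller must then move in a fixed direction on each half of the line $y=0$, which our layers do not. We do not know whether the second state is ever necessary.
\end{rem}

\begin{rem}
Boundary actuation and sensing can be handled with filters. For the parabolic plants with unbounded operators of~\cite[Assumptions~2.1 and~2.2]{Natarajan26}, placing a stable first-order filter on each input and output gives an exponentially stabilizable and detectable system with an analytic semigroup and bounded input and output operators~\cite[Section~3]{Natarajan26}. Corollary~\ref{cor1} then gives an exponentially stabilizing controller of order $n_u+n_y+2$.
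\end{rem}

\section{Stability with uncertainties}

Global Lipschitz continuity and~\eqref{eq:stab} give a robustness margin by a standard argument. Consider the plant
\begin{equation}\label{eq:pert}
\dot x=(\cA+\tilde\cA)x+(\cB+\tilde\cB)u+e_1,\qquad y=(\cC+\tilde\cC)x+e_2,
\end{equation}
where $\tilde\cA,\tilde\cB,\tilde\cC$ are bounded operators and $e_1,e_2$ are measurable and locally bounded. The perturbation may change the eigenvectors as well as the eigenvalues.

\begin{thm}\label{thm2}
Take a controller given by Theorem~\ref{thm1} or Corollary~\ref{cor1}, and let $0<\delta'<\delta$. There are $\eta_0,\kappa'>0$ such that, if $\lVert\tilde\cA\rVert,\lVert\tilde\cB\rVert,\lVert\tilde\cC\rVert\leq\eta_0$, every solution of~\eqref{eq:pert}-\eqref{eq:cont} satisfies
\[
\lVert x(t)\rVert+|\xi(t)|\leq\kappa'e^{-\delta't}\big(\lVert x(0)\rVert+|\xi(0)|\big)+\kappa'\sup_{[0,t]}\big(\lVert e_1\rVert+|e_2|\big),\qquad\forall t\geq0 .
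\]
\end{thm}

\begin{proof}
Write $U=\lVert x\rVert+|\xi|$ and $E(t)=\sup_{[0,t]}(\lVert e_1\rVert+|e_2|)$. Choose $T$ with $\kappa e^{-\delta T}\leq\frac12e^{-\delta'T}$. For $\eta_0\leq1$ and $t\leq T$, Gr\"onwall's lemma shows that the perturbed and nominal solutions with the same initial state differ by at most $C_3(\eta_0U(0)+E(t))$, with $C_3$ independent of $\eta_0$. If $C_3\eta_0\leq\frac12e^{-\delta'T}$, then $U(T)\leq e^{-\delta'T}U(0)+C_3E(T)$. Iterating this inequality, and using the same comparison between multiples of $T$, proves the claim.
\end{proof}

\section{Applications}

The two examples below show that the lack of differentiability at the origin is essential. Suppose that a controller~\eqref{eq:cont} achieves~\eqref{eq:stab} and that $f,g$ are differentiable at the origin. Multiply an initial state by $\varsigma$, divide the resulting solution by $\varsigma$, and let $\varsigma\to0$. By Gr\"onwall's lemma, the limit solves the linearized closed loop. The linearized controller, which has the same order $n$, therefore achieves~\eqref{eq:stab} too. We write its transfer function as $n_c/d_c$, where $d_c$ is its monic characteristic polynomial, of degree $n$, and $\deg n_c\leq n$.

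\subsection{Toy example}

\begin{prop}
Consider the plant $y^{(m)}=u$ with $m\geq2$, and let $\delta>0$. The least order of a controller~\eqref{eq:cont} achieving~\eqref{eq:stab} is one. Any such controller that is differentiable at the origin has order at least $m-1$.
\end{prop}

\begin{proof}
Theorem~\ref{thm1} gives order one. With a static controller, the closed-loop field $(x_2,\dots,x_m,g(x_1))$ is Lipschitz and divergence free. Its flow preserves volume, which excludes~\eqref{eq:stab}. With a linear controller of order $n<m-1$, the characteristic polynomial $s^md_c-n_c$ has no term in $s^{m-1}$, so it is not Hurwitz.
\end{proof}

\subsection{ODE-reaction-diffusion interconnection}

Consider system~\eqref{eq:rd} with the data of~\cite[Section~5.3]{BLV}:
\begin{equation}\label{eq:data}
A=\begin{bsmallmatrix}0&1\\-4&-4\end{bsmallmatrix},\quad B=\begin{bsmallmatrix}0\\3\end{bsmallmatrix},\quad B_u=\begin{bsmallmatrix}0\\1\end{bsmallmatrix},\quad C=C_y=\begin{bsmallmatrix}1&0\end{bsmallmatrix},\quad \nu=\lambda=1 .
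\end{equation}

\begin{prop}
For every $\delta>0$, a controller of order one stabilizes~\eqref{eq:rd},~\eqref{eq:data} with decay rate $\delta$. Any controller that achieves this rate and is differentiable at the origin has order $n\geq\sqrt{1+\delta}/\pi-2$.
\end{prop}

\begin{proof}
An eigenvector with $y=0$ has $x=0$ and $z(1)=\partial_\theta z(1)=0$, so it is zero. Moreover, the equation $(sI-\cA)(x,z)-\cB u=\varphi$ is solvable for every $s$ and $\varphi$. Indeed, solve the equation for $z$ with $z(1)=0$, set $x_1=z(0)$, and read $x_2$ and $u$ from the two remaining equations. Both Hautus conditions thus hold everywhere. With $S(s)=\sinh(\sqrt{s-1})/\sqrt{s-1}$, we have
\[
G(s)=\frac{S(s)}{(s+2)^2S(s)+3},\qquad G(0)=\frac{\sin1}{4\sin1+3}\neq0 .
\]
Lemma~\ref{lem:rd} and Theorem~\ref{thm1} give the first claim.

For each $s$, the plant has a nonzero exponential solution with $y=S(s)e^{st}$ and $u=((s+2)^2S(s)+3)e^{st}$. Connecting its multiples to a linear controller gives a homogeneous linear system with determinant
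\[
\Delta(s)=\big((s+2)^2d_c(s)-n_c(s)\big)S(s)+3d_c(s).
\]
Every zero of $\Delta$ is thus a closed-loop eigenvalue, and lies in $\mathrm{Re}(s)\leq-\delta$.

The function $\Delta$ is real and entire of order $\frac12$. By Hadamard's theorem, it is a constant times an infinite product of linear and quadratic polynomials in $s+\delta$ with nonnegative coefficients. Hence no derivative of $\Delta$ vanishes on $(-\delta,\infty)$. Since $d_c^{(n+1)}=0$, Rolle's theorem shows that $\Delta-3d_c$ has at most $n+1$ zeros on this half-line. But it vanishes at $1-k^2\pi^2$ for every integer $k\geq1$. Therefore $1-(n+2)^2\pi^2\leq-\delta$, which is the second claim.
\end{proof}

\section{Conclusions}

For stabilizable and detectable linear plants with an analytic semigroup and bounded input and output operators of finite rank, the number of unstable modes does not constrain the order of a Lipschitz time-invariant controller. Two states always give global exponential stability at the prescribed rate. One state does so when the relative degree is finite and the transfer function does not vanish at the origin. The complexity is moved from the dimension of the controller to its nonlinearity. Our proof uses compactness and gives no estimate of the Lipschitz constants or of the robustness margin, which may be very poor. Quantifying this trade-off remains open, as do the need for the second state and the case of transport equations.

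\end{document}
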